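\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\Blk}{BlkDiag}

\title{A Global Convergence Analysis of Maximal Coding Rate Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
White-box deep networks are built by unrolling first-order methods on the maximal coding rate reduction (MCR$^2$) objective. Its regularized form is known to have only local maximizers and strict saddles as critical points, and convergence near a local maximizer is known to be linear. This leaves open what such a network learns and how deep it must be: there are local maximizers of every rank, including zero, and strict saddles can delay a gradient method exponentially. In this work, we prove global convergence in polynomial time. Suppose that the normalized regularization parameter is at most an inverse power of the logarithm of the problem size. Start from a Gaussian matrix, or from a slight Gaussian perturbation of arbitrary data, lying above the coding precision in every direction. Then, with high probability, the proximal gradient method and the gradient flow converge in polynomial time to a discriminative representation of full rank. For balanced classes, this is a global maximizer. No noise is added after initialization. The condition on the regularization is sharp up to the power of the logarithm, since above it all features can converge to zero. The proof rests on a hidden monotonicity of the dynamics, which keeps the law of the iterates smooth at every depth.
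\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A good representation of labeled data compresses each class, keeps different classes apart, and gives up as few dimensions as possible. The principle of \emph{maximal coding rate reduction} (MCR$^2$) of Yu et al.~\cite{yu20} combines these goals in one objective. Chan et al.~\cite{chan22} derived from it a deep network, ReduNet, in which each layer performs one ascent step. For such a network, the limit of the optimizer is the learned representation, and the number of iterations is the depth.

Wang et al.~\cite{wang24} described the landscape of the regularized objective. Every critical point is a local maximizer or a strict saddle, and at a local maximizer the classes span orthogonal subspaces. In their experiments on balanced data, gradient ascent from a Gaussian matrix always found a \emph{global} maximizer, and did so quickly.

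The landscape explains neither observation. First, local maximizers of every rank exist. Even the zero matrix is one, so convergence to a local maximizer is compatible with learning nothing. Second, randomly initialized gradient methods avoid strict saddles in the limit \cite{lee19}, but may need exponential time to do so \cite{du17}. The basic question about these networks has therefore remained open: does unrolled optimization of MCR$^2$ reach an optimal representation at polynomial depth?

\subsection{Our Contributions}

We answer this question for the regularized problem of \cite{wang24}.

\paragraph{Proving global convergence at polynomial depth.} When the regularization is inverse polylogarithmic, the proximal gradient method loses no dimension and converges to a discriminative, maximally diverse representation (Theorem~\ref{thm:main}). The number of layers is polynomial, and is logarithmic in the target accuracy. The classes may be unbalanced, and the data need not be separable or follow any model. The same time bound holds for the gradient flow (Corollary~\ref{cor:flow}).

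\paragraph{Locating the onset of collapse.} With more regularization, still inside the range where the landscape is benign, the iterates can converge to zero from a Gaussian matrix of any scale (Theorem~\ref{thm:collapse}). The two thresholds agree up to the power of the logarithm.

\paragraph{Finding the mechanism.} Expansion and compression multiply the feature matrix on opposite sides. We show that the accumulated compression at one layer is a nonexpansive function of the accumulated compression at the next. Thus the dynamics never contracts this part of the initial randomness, which remains available at every saddle encountered later.

\subsection{Related Work}

\paragraph{Optimization theory for MCR$^2$.} Global optima were characterized in \cite{yu20,chan22}, and the regularized landscape in \cite{wang24}. The closest result is due to Wang, Chen, Liu and Jiang~\cite{wang26}. They prove a local error bound and deduce that gradient ascent almost surely converges to some local maximizer, linearly after an unspecified number of steps. Our local step, Proposition~\ref{prop:local}(i), is a version of their result with polynomial constants. For unit-norm features, Huang et al.~\cite{huang26} show that a truncated Riemannian scheme meets a small-gradient stopping rule in finitely many steps. These works do not determine the rank of the limit or bound the time needed to approach a maximizer.

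\paragraph{Escaping saddle points.} Injected noise gives polynomial escape times for general strict saddle functions \cite{jin17}. From that work we borrow the idea of comparing two nearby trajectories to show that the set of stuck points is thin. Without injected noise, polynomial bounds are known for particular problems, such as phase retrieval \cite{chen19} and orthogonal dictionary learning \cite{gilboa19}.

\paragraph{Sources of our tools.} Gradient flows that stay in a group orbit are central to operator scaling and noncommutative optimization \cite{kllr18,bfg19}. Contraction of maps on positive definite matrices has been used for Riccati recursions \cite{bougerol93} and Brascamp--Lieb iterations \cite{weber22}. Here it appears in reversed time. Our control of densities follows the bounded variation method of Lasota and Yorke for expanding maps \cite{ly73}. One step uses logarithmic convexity in the manner of Agmon and Nirenberg \cite{an67}.

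\paragraph{Notation.} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sym M=(M+M^T)/2$. Distances between feature matrices are in $\|\cdot\|_F$. The letters $c,C$ without subscripts denote positive absolute constants that may change from line to line. The symbols $O(x)$ and $O_F(x)$ denote terms of spectral and Frobenius norm at most $Cx$, respectively. Block diagonal $m\times m$ matrices always have one block per class.

\section{Problem Setup}

\subsection{An Overview of MCR$^2$}

Let $Z=[Z_1,\dots,Z_K]\in\R^{d\times m}$, where $Z_k$ holds the features of the $m_k\ge1$ samples of class $k$. Put $\pi_k=m_k/m$. We assume throughout that $\pi_k\le0.9$ for all $k$. Given a coding precision $\epsilon>0$ and a regularization parameter $\lambda>0$, set
\[
\alpha=\frac{d}{m\epsilon^2},\qquad X=\sqrt\alpha\,Z,\qquad \mu=\frac\lambda\alpha .
\]
In these units, the regularized MCR$^2$ problem of \cite{wang24} is
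\begin{equation}\label{eq:F}
\max_X\ F(X)=R(X)-R_c(X)-\frac\mu2\|X\|_F^2,
\end{equation}
where $R(X)=\frac12\log\det(I+XX^T)$ and $R_c(X)=\sum_k\pi_kR(X_k/\sqrt{\pi_k})$. Define
\[
S=XX^T,\quad E=(I+S)^{-1},\quad C_k=(I+X_kX_k^T/\pi_k)^{-1},\quad B_k=(I+X_k^TX_k/\pi_k)^{-1},
\]
and $B=\Blk(B_1,\dots,B_K)$. Then $\nabla R=EX$ and $\nabla R_c=XB=[C_1X_1,\dots,C_KX_K]$. Up to scale, $E$ and $C_k$ are the expansion and compression operators of \cite{chan22}.

\paragraph{The target representations.} Let $\phi_k(s)=\log(1+s)-\pi_k\log(1+s/\pi_k)-\mu s$, so that
\begin{equation}\label{eq:phi}
\phi_k'(s)=\frac{(1-\pi_k)s}{(1+s)(\pi_k+s)}-\mu,\qquad
\phi_k''(s)=\frac{(1-\pi_k)(\pi_k-s^2)}{(1+s)^2(\pi_k+s)^2}.
\end{equation}
For $\mu\le1/100$, the function $\phi_k'$ has one zero $s_k$ in $[1,\infty)$, and $4<s_k<1/\mu$. Let $\cM$ be the set of $X$ such that
\begin{itemize}
\item[(a)] $X_k^TX_l=0$ for $k\ne l$;
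\item[(b)] every nonzero singular value of $X_k$ equals $\sqrt{s_k}$;
\item[(c)] $\operatorname{rank}X=\min\{m,d\}$.
\end{itemize}
These are the maximally diverse local maximizers of \cite{wang24}. The other local maximizers satisfy only (a) and (b).

\subsection{The Unrolled Iteration}

We study the proximal gradient method that takes a gradient step on $-R_c$ and a proximal step on the rest of $F$. With step size $\eta$ and $a=1+\eta\mu$, it reads
\begin{equation}\label{eq:alg}
(aI-\eta E_{t+1})X_{t+1}=X_t(I-\eta B_t).
\end{equation}
Subscripts $s,t,T$ refer to iterations, and $k$ to classes. To compute $X_{t+1}$, replace each singular value $y$ of the right side by the unique root $x\ge0$ of $x(a-\eta/(1+x^2))=y$. As a network layer, \eqref{eq:alg} sends a feature $z$ of class $k$ to $(aI-\eta E_{t+1})^{-1}(I-\eta C_{t,k})z$, a compression followed by an expansion.

The input is
\begin{equation}\label{eq:init}
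X_0=\bar X+\sigma\mathsf G,
\end{equation}
where $\bar X$ is deterministic, $\sigma>0$, and $\mathsf G$ has independent standard Gaussian entries. The case $\bar X=0$ is random initialization. In an unrolled network, $\bar X$ is the data and $\sigma$ is tiny.

\paragraph{Difficulties of analyzing the iteration.} In a direction where all classes have the same covariance, expansion and compression cancel, and the regularizer shrinks the features. Such a tie must break before the direction is lost. Ties can form late in the run, while other directions are still moving, and there is no fresh randomness to break them.

\section{Main Results}\label{sec:main}

\subsection{Global Convergence}

Fix a failure probability $\delta\in(0,1)$ and a size parameter $N$, and define $L$, by
\begin{equation}\label{eq:NL}
N\ge\max\Big\{d,\ \max_k\frac1{\pi_k},\ \frac1\mu,\ \|\bar X\|\Big\},\qquad L=\log\frac{mN(1+1/\sigma)}{\delta}.
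\end{equation}
Call $X_0$ \emph{admissible} if its $\min\{m,d\}$ singular values lie in $[2,N]$.

\begin{theorem}[\bf Global convergence at polynomial depth]\label{thm:main}
There is an absolute constant $A$ with the following property. Suppose that
\begin{equation}\label{eq:mu}
0<\eta\le\mu\le(AL)^{-A}.
\end{equation}
Outside an event of probability at most $\delta$, the following statements hold for \eqref{eq:alg}--\eqref{eq:init} whenever $X_0$ is admissible.

\noindent(i) {\bf (No collapse)} All $\min\{m,d\}$ singular values of every $X_t$ are at least $\sqrt3$.

\noindent(ii) {\bf (Polynomial depth)} There is $X_\infty\in\cM$ such that
\[
\|X_t-X_\infty\|_F\le\exp(-\eta t/N^A)\qquad\text{for all }t\ge N^A/\eta .
\]
(iii) {\bf (Global optimality)} If $m_1=\dots=m_K$, then $X_\infty$ is a global maximizer of \eqref{eq:F}.
\end{theorem}

With $\eta=\mu$, accuracy $\varepsilon\le1/e$ thus takes at most $\lceil N^{A+1}\log(1/\varepsilon)\rceil$ layers. The sample size, the size of the perturbation, and the failure probability enter only through the logarithm $L$.

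\begin{corollary}[\bf Gradient flow and gradient ascent]\label{cor:flow}
Suppose that $\mu\le(AL)^{-A}$. Outside an event of probability at most $\delta$, the flow $\dot X=\nabla F(X)$ from an admissible $X_0$ converges to a point of $\cM$, with error at most $\exp(-\tau/N^{2A})$ at all times $\tau\ge N^{2A}$. From the same $X_0$, gradient ascent with any sufficiently small constant step size also converges to a point of $\cM$.
\end{corollary}

The proofs are given in Section~\ref{sec:proofs} and Appendix~\ref{app:main}.

\paragraph{Meaning of the assumptions.} For $m\ge d$, the lower bound in admissibility says that $Z_0Z_0^T/m\succeq4(\epsilon^2/d)I$: the input exceeds the coding noise in every direction. For a standard Gaussian $Z_0$, admissibility holds with probability $1-2e^{-cm}$ if $m\ge4d$, $\sqrt d\ge8\epsilon$ and $N\ge2\sqrt d/\epsilon$. As for \eqref{eq:mu}, the value of $\lambda$ used in \cite[Proposition 1(ii)]{wang24} to match the norm-constrained problem has $\mu<\epsilon^2$. For that value, an inverse polylogarithmic precision suffices.

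\paragraph{Unbalanced classes.} Here a global maximizer may erase the large classes, and \cite{wang24} points out that maximally diverse local maximizers can be preferable. Theorem~\ref{thm:main} shows that the limit is maximally diverse. It does not say how the rank is divided among the classes when $m>d$.

\subsection{Collapse under Stronger Regularization}

\begin{theorem}[\bf Collapse]\label{thm:collapse}
There is an absolute constant $A'$ with the following property. Let $\bar X=0$, $\sigma>0$, $\mu\le1$ and $\eta\le1/A'$. If
\[
\min_km_k\ge e^{A'/\mu}\big(d+\log(2K/\delta)\big),
\]
then with probability at least $1-\delta$ the iteration \eqref{eq:alg}, gradient ascent, and the gradient flow all converge to $0$.
\end{theorem}

\paragraph{Sharpness.} Fix $K$ and $\epsilon$, take balanced classes with $m=d^2\to\infty$, and let $Z_0$ be standard Gaussian. With probability tending to one, the flow reaches a global maximizer if $\mu\le(\log m)^{-C}$, and reaches zero if $C/\log m\le\mu\le1$. The landscape theorem of \cite{wang24} holds for all $\mu\le(\sqrt K-1)/(\sqrt K+1)$, so it does not distinguish these outcomes.

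\section{Proofs of Main Results}\label{sec:proofs}

We reduce Theorem~\ref{thm:main} to five propositions, proved in Appendices~\ref{app:law} and~\ref{app:escape}. Until Appendix~\ref{app:main}, we assume \eqref{eq:mu}, and $A$ is chosen after all other constants. Put
\[
\kappa=e^{L^2}.
\]
Since $e^L\ge N\ge(AL)^A$, we may assume that $200L^2\le N$, and that $N^C\le e^{CL}\le\sqrt\kappa$ for every constant $C$ that occurs. The \emph{duration} of $j$ steps is $\eta j$, and prescribed durations are rounded up to multiples of $\eta$. A \emph{rotation} is a map $X\mapsto OXO'$ with $O,O'$ orthogonal and $O'$ block diagonal. Rotations commute with \eqref{eq:alg}.

\subsection{Analysis of the Law of the Iterates}\label{sec:law}

All our statements are invariant under rotations. We may therefore multiply $X_0$ on the right by an independent, Haar distributed, block diagonal orthogonal matrix. Let $\cP$ be the cone of positive definite block diagonal matrices, of dimension $n\le m^2$. Draw $H_0\in\cP$ independently of $X_0$, with independent Wishart blocks $W_{m_k}(m_k,I)$. Put $Y=X_0H_0^{-1/2}$. We condition on $Y$, so that the remaining randomness is in $H_0$.

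The column space of $X_t$ is that of $Y$. If $d>m$, we restrict to this space. Hence, after conditioning, we may assume that $d\le m$.

Set $g_0=I$, $h_0=H_0^{1/2}$, and
\begin{equation}\label{eq:lift}
h_{t+1}=h_t(I-\eta B_t),\qquad g_{t+1}=(aI-\eta E_{t+1})^{-1}g_t .
\end{equation}
Then $X_t=g_tYh_t$. The matrices $P_t=g_t^Tg_t$ and $H_t=h_th_t^T$ determine $X_t$ up to a rotation.

A cone of positive definite matrices carries the local norm $\|\dot H\|_H=\|H^{-1/2}\dot HH^{-1/2}\|$, whose path metric is the \emph{Thompson metric}. On $\cP$ we use the congruence-invariant measure $\dd\vol=\prod_k\det(H_k)^{-(m_k+1)/2}\dd H$. The variation of a density $\rho$ with respect to $\vol$ is
\[
\BV(\rho)=\int\sup_{\|\dot H\|_H\le1}|\dd\rho(H)[\dot H]|\,\dd\vol(H).
\]

\begin{prop}\label{prop:graph}
(i) Given $Y$, we have $P_t=\Gamma_t(H_t)$ and $H_t=\Phi_t(H_{t+1})$. Here $\Gamma_t$ is order reversing, $\Phi_t$ is an order preserving diffeomorphism of $\cP$, and both are analytic and nonexpansive in the Thompson metric.

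\noindent(ii) The conditional density $\rho_t$ of $H_t$ satisfies $\mathbb E_Y\BV(\rho_t)\le e^{CL}+Cn\eta t$.
\end{prop}

The growth in (ii) is linear in time, where a general flow would give an exponential bound. Smoothness holds only along the graph of $\Gamma_t$, so we must identify the perturbations of $X_t$ that it covers. For symmetric block diagonal $\omega$, let
\[
\cR_t\omega=-g_t^{-T}\,\dd\Gamma_t(H_t)[h_t\omega h_t^T]\,g_t^{-1}.
\]
By (i), $\cR_t$ preserves positive semidefiniteness and $\|\cR_t\omega\|\le\|\omega\|$.

\begin{definition}
Let $\|V\|_F=1$. We call $V$ \emph{available} at step $t$ if
\[
V=(\cR_t\omega+\Omega)X_t-X_t(\omega+\Omega'),\qquad \|\omega\|,\|\Omega\|,\|\Omega'\|\le\kappa,
\]
with $\omega$ symmetric, $\Omega,\Omega'$ skew-symmetric, and $\omega,\Omega'$ block diagonal. We say that $V$ \emph{cuts} a set $\cA\subseteq\R^{d\times m}$ at $X$ if the following holds. Whenever $X',X''\in\cA$ are within $1/\kappa$ of $X$ and $X''-X'=\tau V'$ with $\|V'-V\|_F\le1/\kappa$, we have $|\tau|\le\kappa^{-20}$.
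\end{definition}

\begin{prop}\label{prop:thin}
Fix $t$ with $\eta t\le\kappa$, and a rotation-invariant set $\cA$. Suppose that, on an event $\mathcal E$, we have $X_t\in\cA$, $\|X_t\|\le N$, and some available $V$ cuts $\cA$ at $X_t$. Then $\mathbb P(\mathcal E)\le1/\kappa$.
\end{prop}

\subsection{Analysis of Collapse and Saddle Points}\label{sec:escape}

We apply Proposition~\ref{prop:thin} twice. The first application uses a special feature of the level $3$. The least eigenvalue of $S_t$ can fall through $3$ only during a tie between all classes. At this level, the perturbation that breaks the tie grows at rate about $3/8$, and no perturbation grows faster. Motion in other directions therefore cannot mask it.

\begin{prop}\label{prop:collapse}
The probability that $X_0$ is admissible and $S_t\not\succeq3I$ for some $t$ with $\eta t\le\sqrt\kappa$ is at most $\kappa^{-1/2}$.
\end{prop}

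The second application handles the other saddles. Let $\Pi=X^TS^{-1}X$ be the projector onto the row space of $X$, and let $J_k$ be the coordinate projector onto class $k$ in $\R^m$. The quantity
\[
u(X)=\max_k\|\Pi J_k(I-\Pi)\|_F
\]
vanishes exactly when the class subspaces are linearly independent. The \emph{length} of a stretch of the trajectory is the sum of $\|X_{s+1}-X_s\|_F$ over its steps.

\begin{prop}\label{prop:stall}
For each absolute constant $A_2$ there are $\ell,1/r\in[1,N^C]$ with the following property. Fix $t$ with $\ell\le\eta t\le\kappa$, and consider the window $\eta|s-t|\le\ell$. The probability that $X_0$ is admissible, $S_s\succeq3I$ on the window, the window has length at most $r$, and $u(X_t)\ge N^{-A_2}$ is at most $1/\kappa$.
\end{prop}

The last ingredient is deterministic.

\begin{prop}\label{prop:local}
There are absolute constants $A_1,A_2$ such that the following hold.

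\noindent(i) Start \eqref{eq:alg}, gradient ascent with step size $\eta\le\mu$, or the gradient flow within $N^{-A_1}$ of $\cM$. Then it stays within $1/10$ of $\cM$ and converges to a point of $\cM$, with error at most $\exp(-\tau/N^{A_1})$ after duration $\tau$.

\noindent(ii) If $\|X\|\le N$, $S\succeq3I$, and $u(X),\|\nabla F(X)\|_F\le N^{-A_2}$, then $\dist(X,\cM)\le N^{-A_1}$.
\end{prop}

Since $F$ increases and is bounded, some early window has small length. Propositions~\ref{prop:collapse} and~\ref{prop:stall} then show that Proposition~\ref{prop:local} applies at its center. Appendix~\ref{app:main} gives the details.

\section{Conclusion}

We proved that unrolled proximal gradient ascent on the regularized MCR$^2$ objective reaches a maximally diverse maximizer at polynomial depth, and we located the regularization at which this fails up to the power of a logarithm.

Several questions remain. We have not optimized the exponent $A$, and the theorem does not give numerical guarantees at the sizes used in experiments. For fully explicit gradient ascent we identify the limit, but give no polynomial bound on the step size. The division of the rank among the classes is open when $m>d$. Finally, our results concern training features with known labels. It would be valuable to extend them to the per-sample normalization and estimated memberships used in ReduNet.

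\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Preliminaries}

\begin{lemma}\label{lem:der}
(i) We have
\begin{equation}\label{eq:hess}
\nabla^2R(X)\Delta=E\Delta-E(\Delta X^T+X\Delta^T)EX,
\end{equation}
and $\nabla^2R_c(X)$ acts on block $k$ as $\nabla^2R(X_k/\sqrt{\pi_k})$. Both Hessians have spectrum in $[-1/8,1]$ and are $C\sqrt N$-Lipschitz. The maps $X\mapsto E$ and $X\mapsto(\sqrt{\pi_k}C_k)_k$ are $C$-Lipschitz in $\|\cdot\|_F$. The matrices $EX$, $XB$ and $C_kX_k/\sqrt{\pi_k}$ have norm at most $1/2$.

\noindent(ii) If $S,S'\succeq3I$, then $\nabla^2R(X)\preceq\frac14I$ and $\langle\nabla R(X)-\nabla R(X'),X-X'\rangle\le\frac14\|X-X'\|_F^2$.

\noindent(iii) Evaluate $E,B,C_k$ at $(I+\xi)X(I-\omega)$, with $\omega$ block diagonal. On $\|\xi\|,\|\omega\|\le1/20$, their first and second derivatives in $(\xi,\omega)$ are bounded by $C$ in spectral norm.
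\end{lemma}

\begin{proof}
(i) Differentiating $EX$ gives \eqref{eq:hess}, and the second term contributes a nonpositive quadratic form. Thus $\nabla^2R\preceq\|E\|I$. We can also write \eqref{eq:hess} as $E\Delta(I+X^TX)^{-1}-EX\Delta^TEX$. In singular bases, with $e_i=(1+\sigma_i(X)^2)^{-1}$ and $x_{ij}=\sqrt{e_ie_j}$, its quadratic form is at least
\[
\sum_{i,j}\Big(x_{ij}^2-x_{ij}\sqrt{(1-e_i)(1-e_j)}\Big)\Delta_{ij}^2\ge\sum_{i,j}(2x_{ij}^2-x_{ij})\Delta_{ij}^2\ge-\tfrac18\|\Delta\|_F^2 .
\]
The norm bounds follow from $EX(EX)^T=E(I-E)$ and $XB(XB)^T=\sum_k\pi_kC_k(I-C_k)$. The factors $E$, $EX$ and $(I+X^TX)^{-1}$ have bounded derivatives, which gives the Lipschitz bounds.

(ii) The first claim holds since $\|E\|\le1/4$. On $\{S\succeq3I\}$, the map $X/4-\nabla R(X)$ is the gradient of $\sum_i\psi(\sigma_i(X))$, where $\psi'(x)=x\max\{\frac14-\frac1{1+x^2},0\}$. An even convex $\psi$ defines a convex function of $X$ in this way \cite{lewis95}, and its gradient is monotone.

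(iii) The perturbed $E$ equals
\[
(I+\xi)^{-T}\big[(I+\xi)^{-1}(I+\xi)^{-T}+X(I-\omega)(I-\omega)^TX^T\big]^{-1}(I+\xi)^{-1}.
\]
For complex $\xi,\omega$ of norm at most $1/10$, the bracket has real part $\succeq I/2$. The expression is thus holomorphic and bounded, and Cauchy's estimates apply. The same argument applies to $B_k$ and $C_k$.
\end{proof}

\begin{lemma}\label{lem:step}
(i) If $\|X_t\|\le N$, then $\|X_{t+1}\|\le N$. Moreover, $\|X_{t+1}-X_t\|_F$ is within a factor $2$ of $\eta\|\nabla F(X_t)\|_F$, and
\begin{equation}\label{eq:ascent}
F(X_{t+1})-F(X_t)\ge\|X_{t+1}-X_t\|_F^2/(2\eta).
\end{equation}
(ii) In one step, $E,B,C_k$ change by $O(\eta)$, and
\begin{equation}\label{eq:S}
a^2S_{t+1}=S_t+2\eta\Lambda_t+O(\eta^2),
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_k\pi_kC_k-E=\sum_k\pi_k(C_k-E)^2+(XB-EX)(XB-EX)^T.
\end{equation}
\end{lemma}

\begin{proof}
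(i) The norm $x=\|X_{t+1}\|$ satisfies $x(a-\eta/(1+x^2))\le\|X_t\|$, so $x\le\max\{\|X_t\|,\mu^{-1/2}\}$. The step $\Delta=X_{t+1}-X_t$ equals $\eta(\nabla R(X_{t+1})-\mu X_{t+1}-\nabla R_c(X_t))$, which differs from $\eta\nabla F(X_t)$ by at most $2\eta\|\Delta\|_F$. Expanding $R-\frac\mu2\|\cdot\|_F^2$ at $X_{t+1}$ and $R_c$ at $X_t$ shows that $F$ gains at least $(1/\eta-1)\|\Delta\|_F^2$.

(ii) The first claim follows from Lemma~\ref{lem:der}(iii). Multiplying each side of \eqref{eq:alg} by its transpose gives
\[
a^2S_{t+1}-2\eta(I-E_{t+1})=S_t-2\eta\sum_k\pi_k(I-C_{t,k})+O(\eta^2),
\]
which is \eqref{eq:S}. Since $\sum_k\pi_kC_k^{-1}=E^{-1}$, we have $\Lambda=\sum_k\pi_k(C_k-E)C_k^{-1}(C_k-E)$. Substituting $C_k^{-1}=I+X_kX_k^T/\pi_k$ gives \eqref{eq:Lambda}.
\end{proof}

The difference $\Delta_s$ of two trajectories satisfies
\begin{equation}\label{eq:diff}
(aI-\eta\mathsf R_{s+1})\Delta_{s+1}=(I-\eta\mathsf C_s)\Delta_s,
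\end{equation}
where $\mathsf R_s$ and $\mathsf C_s$ are the averages of $\nabla^2R$ and $\nabla^2R_c$ over the segment joining the two points. The linearization along one trajectory is \eqref{eq:diff} with the Hessians at $X_s$.

\section{Proofs in Section~\ref{sec:law}}\label{app:law}

\subsection{Proof of Proposition~\ref{prop:graph}}

We use the matrix geometric mean
\[
H\#H'=H^{1/2}(H^{-1/2}H'H^{-1/2})^{1/2}H^{1/2}=\frac1\pi\int_0^1\big(xH^{-1}+(1-x)H'^{-1}\big)^{-1}\frac{\dd x}{\sqrt{x(1-x)}}.
\]
It is symmetric, monotone in both arguments, and equivariant under congruence \cite{bhatia07}. The weighted geometric means are also monotone and are Thompson geodesics, so order intervals are geodesically convex.

\paragraph{A class of holomorphic maps.} The \emph{tube} over a cone of positive definite matrices is the set of complex symmetric matrices, with the same block structure, whose real part is positive definite. Call a map between such cones a \emph{Pick map} if it extends to a holomorphic map between the tubes.

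The class is closed under composition, positive combinations, inversion of the value, and addition of a positive linear map applied to a Pick map. By the integral formula, it is closed under $\#$. The Cayley transform $H\mapsto(H-I)(H+I)^{-1}$ identifies a tube with the open unit ball in spectral norm. Montel's theorem and the maximum principle then show that a pointwise limit of Pick maps with positive definite values is a Pick map.

After congruences, we may assume that a given Pick map sends a given point $I$ to $I$. The Schwarz lemma and Cauchy's estimates on the ball give two facts:
\begin{itemize}
\item[(P1)] A Pick map is nonexpansive in the Thompson metric.
\item[(P2)] If it sends $I$ to $I$, its first two derivatives are bounded by $C$ on $\|H-I\|\le c$.
\end{itemize}

\paragraph{Proof of (i).} Let $\mathcal W(P)=\Blk(Y_k^TPY_k/\pi_k)$. We have $h_tB_th_t^T=(H_t^{-1}+\mathcal W(P_t))^{-1}$ and $g_t^TE_tg_t=(P_t^{-1}+YH_tY^T)^{-1}$. By equivariance, $H_t\#H_{t+1}=h_t(I-\eta B_t)h_t^T$ and $P_{t+1}\#P_t=g_{t+1}^T(aI-\eta E_{t+1})g_{t+1}$. Therefore
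\begin{align}
H_t&=H_t\#H_{t+1}+\eta\big(H_t^{-1}+\mathcal W(P_t)\big)^{-1},\label{eq:H}\\
aP_{t+1}&=P_{t+1}\#P_t+\eta\big(P_{t+1}^{-1}+YH_{t+1}Y^T\big)^{-1}.\label{eq:P}
\end{align}
We show by induction that $\Gamma_t$ and $\Phi_t$ are Pick maps with the stated monotonicity, starting from $\Gamma_0\equiv I$. Given $\Gamma_t$, put $V(H)=(H^{-1}+\mathcal W(\Gamma_t(H)))^{-1}$. This is an order preserving Pick map with $V(H)\preceq H$. The forward map $H_t\mapsto H_{t+1}$ is
\begin{equation}\label{eq:Psi}
\Psi(H)=(H-\eta V(H))H^{-1}(H-\eta V(H)).
\end{equation}

For $H'\in\cP$, the map $\mathcal T(H)=H\#H'+\eta V(H)$ sends the order interval $[H',(1-\eta)^{-2}H']$ to itself. Its first term is monotone and homogeneous of degree $1/2$ in $H$, and $\eta V(H)\preceq H\#H'$ on the interval. With (P1), this gives, for $\|\dot H\|_H\le1$,
\[
\pm\dd\mathcal T(H)[\dot H]\preceq\tfrac12H\#H'+\eta V(H)\preceq\tfrac34\mathcal T(H).
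\]
So $\mathcal T$ is a contraction of the interval and has a unique fixed point $\Phi_t(H')$ there. Its iterates starting from $H'$ are order preserving Pick maps of $H'$, and hence so is $\Phi_t$.

Since $H_t\in[H_{t+1},(1-\eta)^{-2}H_{t+1}]$, equation \eqref{eq:H} gives $\Phi_t\circ\Psi=\mathrm{id}$. Conversely, if $H=\Phi_t(H')$, then $H'=(H\#H')H^{-1}(H\#H')=\Psi(H)$. Thus $\Phi_t$ is a diffeomorphism.

Finally, substitute $P_t=\Gamma_t(\Phi_t(H_{t+1}))$ in \eqref{eq:P}. The same contraction argument, on the interval $[a^{-2}P_t,(a-\eta)^{-2}P_t]$, shows that $P_{t+1}$ is an order reversing Pick map of $H_{t+1}$. This completes the induction.

\paragraph{Proof of (ii).} Let $\mathrm{Jac}$ be the Jacobian of $\Psi$ with respect to $\vol$. We claim that the derivative of $\log\mathrm{Jac}$ has local norm at most $Cn\eta$. After a congruence, it suffices to check this at $H=I$. On the complex ball $\|H-I\|\le1/4$, the map $V$ is holomorphic and bounded by $C$. By \eqref{eq:Psi}, $\Psi-\mathrm{id}$ and its first two derivatives are $O(\eta)$ at $I$. Now
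\[
\log\mathrm{Jac}=\log\det\dd\Psi-\sum_k\frac{m_k+1}2\big(\log\det\Psi(H)_k-\log\det H_k\big).
\]
The claim follows because the trace of an operator on an $n$-dimensional normed space is at most $n$ times its norm.

We have $\rho_{t+1}=(\rho_t/\mathrm{Jac})\circ\Phi_t$, and $\BV(\rho)$ is the $\rho$-expectation of the local norm of $\dd\log\rho$. Since $\Phi_t$ is nonexpansive,
\[
\BV(\rho_{t+1})\le\BV(\rho_t)+Cn\eta .
\]

It remains to treat $t=0$, where we use the original $d$. Let $p$ be the density of the randomly rotated $X_0$. With respect to $\dd Y\,\dd\vol$, the pair $(Y,H_0)$ has density proportional to
\[
p(YH^{1/2})\,\det(H)^{d/2}\prod_k\det(H_k)^{m_k/2}e^{-\tr H_k/2}.
\]
Differentiate its logarithm along $H^{1/2}e^{x\zeta}H^{1/2}$ at $x=0$, with $\|\zeta\|\le1$. By rotation invariance, the first factor along this curve is $p(YH^{1/2}e^{x\zeta/2})$. Averaging over rotations does not increase the variation. The three factors therefore give
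\[
\mathbb E_Y\BV(\rho_0)\le\mathbb E\big[\|\mathsf G\|_F\|X_0\|_F\big]/\sigma+dm+m^2\le e^{CL}.
\]
This proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:thin}}

Fix $Y$, identify $\mathcal E$ with the set of values of $H_t$ for which it occurs, and put $r=\kappa^{-8}$.

\paragraph{The event is thin near each of its points.} Take a point of $\mathcal E$, with associated $g,h,X$ and $V,\omega,\Omega,\Omega'$. Use the chart $\zeta\mapsto h(I+\zeta)h^T$. Up to a rotation, the state corresponding to $\zeta$ is
\[
X(\zeta)=\big(g^{-T}\Gamma_t(h(I+\zeta)h^T)g^{-1}\big)^{1/2}X(I+\zeta)^{1/2}.
\]
Its derivative at $0$ in the direction $-2\omega$ is $(\cR_t\omega)X-X\omega$. By (P2), its first two derivatives near $0$, from spectral to Frobenius norm, are at most $CN^2$.

We must have $\|\omega\|\ge\kappa^{-3}$. Otherwise, $X'=X$ and $X''=e^{\tau\Omega}Xe^{-\tau\Omega'}$ with $\tau=\kappa^{-10}$ would violate the cutting property.

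Now let $\zeta'$ and $\zeta''=\zeta'-2\tau\omega$ represent points of $\mathcal E$ and have norm at most $3r$. Then $|\tau|\le3\kappa^{-5}$. The states $X'=X(\zeta')$ and $X''=e^{\tau\Omega}X(\zeta'')e^{-\tau\Omega'}$ lie in $\cA$, within $1/\kappa$ of $X$, and
\[
X''-X'=\tau\Big(V+O_F\big(N^2(\kappa r+\kappa^2|\tau|)\big)\Big).
\]
The error is below $1/\kappa$, so $|\tau|\le\kappa^{-20}$. Hence, within $\|\zeta\|\le3r$, the set $\mathcal E$ meets each line parallel to $\omega$ in a set of diameter at most $r^2$.

\paragraph{Thin sets have small probability.} A Thompson ball of radius $r$ is an order interval $[e^{-r}H,e^rH]$. If it meets $\mathcal E$, use the chart at a common point. In this chart the ball is a convex subset of $\{\|\zeta\|\le3r\}$ that contains a segment of length $r$ parallel to $\omega$. Its Lebesgue volume is therefore at least $r/n$ times that of its projection along $\omega$, with lengths along $\omega$ measured in spectral norm. The density of $\vol$ varies on it by a factor at most $e^{Cnr}\le C$. So $\mathcal E$ fills at most a fraction $Cnr$ of any such ball.

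Let $\bar\rho(H)$ be the average of $\rho_t$ over the ball of radius $r$ about $H$. All these balls have equal volume, so Fubini's theorem gives $\int_{\mathcal E}\bar\rho\,\dd\vol\le Cnr$. Next, $\vol$ is the image under $h\mapsto hh^T$ of a bi-invariant Haar measure on $\prod_kGL(m_k)$. Right invariance gives
\[
\int|\rho_t(he^\zeta h^T)-\rho_t(hh^T)|\,\dd h\le\|\zeta\|\BV(\rho_t).
\]
Averaging over $\|\zeta\|\le r$ yields $\|\rho_t-\bar\rho\|_{L^1}\le r\BV(\rho_t)$. Consequently $\mathbb P(\mathcal E\mid Y)\le Cr(n+\BV(\rho_t))$. By Proposition~\ref{prop:graph}(ii), $\mathbb P(\mathcal E)\le C\kappa^{-6}\le1/\kappa$.\qed

\section{Proofs in Section~\ref{sec:escape}}\label{app:escape}

\subsection{The Linearized Iteration}

The recursion \eqref{eq:lift} makes sense from any $(g,h)$. Write a solution of its linearization as
\[
\delta g_t\,g_t^{-1}=\xi_t+\Omega_t,\qquad -h_t^{-1}\delta h_t=\omega_t+\Omega_t',
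\]
with $\xi_t,\omega_t$ symmetric and $\Omega_t,\Omega_t'$ skew-symmetric. Then $\Delta_t=(\xi_t+\Omega_t)X_t-X_t(\omega_t+\Omega_t')$ solves the linearized form of \eqref{eq:diff}.

Constant skew parts with $\xi=\omega=0$ are solutions, since they describe rotations. To compute one step, we may thus assume that the skew parts vanish at step $t$. Put $\Xi_t=\xi_tX_t-X_t\omega_t$, $M=I-\eta B_t$ and $M'=aI-\eta E_t$. Differentiating $h_{t+1}=h_tM$ and $g_{t-1}=M'g_t$ gives
\begin{align}
\omega_{t+1}&=\sym\big(M^{-1}\omega_tM+\eta M^{-1}\delta B\big),&\delta B_k&=-\tfrac2{\pi_k}B_k\sym(X_k^T\Xi_k)B_k,\label{eq:om}\\
\xi_{t-1}&=\sym\big(M'\xi_tM'^{-1}-\eta\,\delta E\,M'^{-1}\big),&\delta E&=-2E\sym(\Xi X^T)E,\label{eq:xi}
\end{align}
where the right sides are taken at step $t$. Let $v_t=\|\xi_t\|+\|\omega_t\|$. By Lemma~\ref{lem:der}(iii), $\delta E$ and $\delta B$ are $O(v_t)$, the skew parts change by $O(\eta v_t)$ per step, and
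\begin{equation}\label{eq:euler}
\xi_{t+1}=\xi_t+\eta\,\delta E+O(\eta^2v_t),\qquad\omega_{t+1}=\omega_t+\eta\,\delta B+O(\eta^2v_t).
\end{equation}

The \emph{normal part} of a solution is $\nu_t=\xi_t-\cR_t\omega_t$. A solution is \emph{tangent} if its normal part vanishes. By Proposition~\ref{prop:graph}(i), this property is preserved in time, a tangent solution exists with any prescribed $\omega_t$, and it satisfies
\begin{equation}\label{eq:max}
\|\xi_s\|\le\|\omega_s\|\le\|\omega_t\|\qquad(s\le t).
\end{equation}

\begin{lemma}\label{lem:normal}
If $S_s\succeq3I$ for $t_0\le s\le t$, then every solution has $\|\nu_t\|\le8e^{0.3\eta(t-t_0)}\|\nu_{t_0}\|$.
\end{lemma}

\begin{proof}
Since tangency is preserved, $\nu_{s+1}=\mathcal N_s\nu_s$ for a linear map $\mathcal N_s$. Applying \eqref{eq:euler} to $(\xi_s,\omega_s)=(\nu,0)$ gives
\[
\mathcal N_s\nu=(I-\eta E)\nu(I-\eta E)+2\eta E\nu E+2\eta\,\cR_{s+1}\Blk\big(B_kX_k^T\nu X_kB_k/\pi_k\big)+O(\eta^2\|\nu\|).
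\]
Up to the error term, this is a positive map.

We have $X_{s+1}=(I+\eta(E_s-\mu I)+O(\eta^2))X_s(I-\eta B_s)$. By Lemma~\ref{lem:der}(iii), the pair $(\xi_s,\omega_s)=(E_s-\mu I,B_s)$ therefore satisfies \eqref{eq:euler} up to $O(\eta^2)$. Subtract its normal part from $I/2$, and define
\[
\bar\nu_s=\tfrac12I-E_s+\mu I+\cR_sB_s,\qquad\text{so that}\quad\tfrac14I\preceq\bar\nu_s\preceq2I .
\]
Using the formula for $\mathcal N_sI$, we obtain
\[
\mathcal N_s\bar\nu_s=\bar\nu_{s+1}+\eta\big[\cR_{s+1}(B(I-B))-E(I-E)\big]+O(\eta^2),
\]
where $B$ and $E$ may be taken at step $s+1$. Now $b(1-b)\le0.29(b+\frac12)$ for all real $b$. Also $\cR_{s+1}I\preceq I$ and $E(I-E)\succeq0.29E$. So the bracket is at most $0.29\bar\nu_{s+1}$. By positivity, $\pm\nu\preceq\bar\nu_s$ implies $\pm\mathcal N_s\nu\preceq(1+0.29\eta+C\eta^2)\bar\nu_{s+1}$. Iterating proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:collapse}}

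Call a quantity \emph{negligible} if it is at most $C\mu^cL^C$. Write $M\approx M'$ if $\|M-M'\|_F$ is negligible. By \eqref{eq:mu}, each negligible quantity below is smaller than any fixed negative power of $L$ once $A$ is large.

Let $\beta=\mu^{-1/2}$, and define
\[
\Upsilon(X)=\tr e^{-\beta(S-3I)},\qquad W(X)=e^{-\beta(S-3I)}/\Upsilon(X),\qquad U(X)=W(X)^{1/2}.
\]
For admissible $X_0$ we have $\Upsilon_0\le de^{-\beta}\le1$. Moreover, $\Upsilon\le1$ implies $S\succeq3I$. Let $T$ be the first step with $\Upsilon_T>1$. It suffices to bound the probability that $X_0$ is admissible and $\eta T\le\sqrt\kappa$, so assume that this happens.

For a symmetric matrix $U$, we measure a tie at $X$, relative to a reference state $X^\circ$, by
\[
\dfc_U(X,X^\circ)=\|U(E-\tfrac14I)\|_F+\Big(\sum_k\pi_k\|U(C_k-\tfrac14I)\|_F^2\Big)^{1/2}+\|U(XB-X^\circ B^\circ)\|_F .
\]
By Lemma~\ref{lem:der}(i), this is $C$-Lipschitz in $U$ and $C\|U\|$-Lipschitz in $(X,X^\circ)$.

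\paragraph{Step 1: A long tie precedes $T$.} Put $\ell=200L^2$, and consider $s<T$ with $\eta(T-s)\le\ell$. The entropy of $W_T$ equals $\log\Upsilon_T+\beta\tr W_T(S_T-3I)$ and is at most $\log d$. Hence $\tr W_T(S_T-3I)\le(\log d)/\beta$. Iterate \eqref{eq:S} from $s$ to $T$, pair with $W_T$, and use $\eta\le\mu$. This gives
\begin{equation}\label{eq:budget}
\tr W_T(S_s-S_T)+2\eta\sum_{s\le s'<T}\tr W_T\Lambda_{s'}\le C\mu\ell .
\end{equation}
Apply the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ in the eigenbases of $W_T$ and $W_s$. Since $\Upsilon_s<\Upsilon_T$, we get
\[
\|U_T-U_s\|_F^2\le\tr W_T(\log W_T-\log W_s)\le\beta\tr W_T(S_s-S_T).
\]
So both terms on the left of \eqref{eq:budget} are nonnegative. It follows that $U_s\approx U_T$ and $\tr W_T(S_s-3I)\approx0$. As $S_0\succeq4I$, this forces $\eta T>\ell$.

The nonnegative sequence $\tr W_T\Lambda_s$ changes by $O(\eta)$ per step. By \eqref{eq:budget}, it is at most $C\sqrt{\mu\ell}$ on the whole window. Also, since $S_s\succeq3I$,
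\[
\|U_T(E_s-\tfrac14I)\|_F^2+\|U_T(E_s-\tfrac14I)X_s\|_F^2=\tfrac1{16}\tr W_T(S_s-3I)^2E_s\le\tr W_T(S_s-3I)\approx0 .
\]
With \eqref{eq:Lambda}, these bounds show that the first two terms of $\dfc_{U_T}$ are negligible at $X_s$, and that $U_TX_sB_s\approx U_TE_sX_s\approx\frac14U_TX_s$. Substitute this in \eqref{eq:alg} and use $\|U_TX_s\|_F\le2$. Each step changes $U_TX_s$ by $\eta$ times a negligible amount. We conclude that, for a deterministic negligible $\varepsilon_0$,
\begin{equation}\label{eq:tie}
\dfc_{U_t}(X_s,X_t)\le\varepsilon_0\qquad\text{for all }s,t<T\text{ within duration }\ell\text{ of }T .
\end{equation}

Let $\ell_2=100L^2$. Let $\cA$ be the rotation-invariant set of states $X'$ with $\|X'\|\le N$ whose trajectory satisfies $S'_s\succeq3I$ and $\dfc_{U(X')}(X_s',X')\le\varepsilon_0$ for duration $\ell_2$. Choose a positive multiple $t$ of $\lceil1/\eta\rceil$ with $\ell_2<\eta(T-t)\le\ell_2+3$. Then $X_t\in\cA$, and there are at most $\sqrt\kappa$ possible values of $t$. By Proposition~\ref{prop:thin} and a union bound, it remains to find an available $V$ that cuts $\cA$ at $X_t$.

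\paragraph{Step 2: The tie gives an extremal direction.} Since $\tr W_t=1$, for some $j\le d$ its $j$th largest eigenvalue is at least $1/(j(1+\log d))$. Let $Q$ be $j^{-1/2}$ times the projector onto $j$ leading eigenvectors. Then $\|Q\|_F=1$ and $Q^2\preceq(1+\log d)W_t$. Write $\dfc(X)=\dfc_Q(X,X_t)$. This is negligible on the window of \eqref{eq:tie}.

As $\pi_k\le0.9$, the classes can be split into two groups, each of weight at least $0.1$. So there are $|\theta_k|\le C$ with $\sum_k\pi_k\theta_k=0$ and $\sum_k\pi_k\theta_k^2=16/3$. Put $\Theta=\sum_k\theta_kJ_k$ and $D=QX_tB_t\Theta$. Then
\[
\|D\|_F^2=\sum_k\pi_k\theta_k^2\tr\big(QC_{t,k}(I-C_{t,k})Q\big)\approx1 .
\]
We claim that, for every $X$,
\begin{equation}\label{eq:eig}
\|\nabla^2R(X)D-\tfrac14D\|_F+\|\nabla^2R_c(X)D+\tfrac18D\|_F\le C\dfc(X).
\end{equation}
We may replace $D$ by $D'=QXB\Theta$, at a cost of $C\dfc(X)$. For the first term, use \eqref{eq:hess} and note that $(E-\frac14I)D'$ and $D'X^T=-\sum_k\pi_k\theta_kQ(C_k-\frac14I)$ are both $O_F(\dfc(X))$. For the second term, block $k$ of $\nabla^2R_c(X)D'$ equals
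\[
\theta_k\big[C_kQC_k-C_k(I-C_k)Q\big]C_kX_k .
\]
The bracket is $-\frac18Q+O_F(\|Q(C_k-\frac14I)\|_F)$, and $\|C_kX_k\|\le\sqrt{\pi_k}/2$. This proves \eqref{eq:eig}.

Let $\gamma=(1+\eta/8)/(a-\eta/4)$, so that $e^{0.37\eta}\le\gamma\le2$. Consider \eqref{eq:diff} along trajectories with $S\succeq3I$, and suppose that $\dfc\le\varepsilon$ on the joining segments. Pairing \eqref{eq:diff} with $\Delta_{s+1}$ and using Lemma~\ref{lem:der}(i),(ii) gives the first bound below. Pairing it with $D$ and using \eqref{eq:eig} then gives the second:
\begin{equation}\label{eq:growth}
\|\Delta_s\|_F\le\gamma^s\|\Delta_0\|_F,\qquad\big|\gamma^{-s}\langle D,\Delta_s\rangle-\langle D,\Delta_0\rangle\big|\le C\eta s\varepsilon\|\Delta_0\|_F .
\end{equation}
Here steps are counted from the start of the stretch. The same bounds hold for the linearization.

\paragraph{Step 3: This direction is available.} Let $t_0$ precede $t$ by duration $100L$. Start a linearized solution at $t_0$ with zero skew parts, $\xi=0$, and
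\[
\omega_k=-\frac{4\theta_k}{3\pi_k}X_k^TC_kQC_kX_k .
\]
Then $\|\omega\|\le C$, and block $k$ of $\Delta_{t_0}=-X\omega$ is $\frac43\theta_k(I-C_k)QC_kX_k$. Thus $\Delta_{t_0}\approx D$. By \eqref{eq:growth}, $\gamma^{t_0-t}\Delta_t\approx D$.

The normal part grows more slowly. By Lemma~\ref{lem:normal},
\[
\gamma^{t_0-t}\|\nu_tX_t\|_F\le Ce^{-7L}N^2\le C\mu .
\]
Moreover, $\Delta_t-\nu_tX_t=(\cR_t\omega_t+\Omega_t)X_t-X_t(\omega_t+\Omega_t')$, and all components have norm at most $e^{CL}$ by \eqref{eq:euler}. Normalizing this matrix gives an available $V\approx D$.

\paragraph{Step 4: It cuts $\cA$.} Let $X',X''\in\cA$ be within $1/\kappa$ of $X_t$, with $X''-X'=\tau V'$ and $\|V'-V\|_F\le1/\kappa$. Suppose, after swapping them if necessary, that $\tau>\kappa^{-20}$. The map $U$ is $N^C$-Lipschitz on $\|X\|\le N$. Hence $\dfc$ is negligible along both trajectories for duration $\ell_2$.

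Let $\Delta_s=X_s''-X_s'$ and $r=c/\ell_2$, with $c$ small. As long as $\|\Delta_s\|_F\le r\sqrt j$, we have $\dfc\le Cr$ on the joining segments, because $\|Q\|=j^{-1/2}$. By \eqref{eq:growth}, during this time
\[
\langle D,\Delta_s\rangle\ge\tfrac12\gamma^s\|\Delta_0\|_F\ge\tfrac12\|\Delta_s\|_F .
\]
Since $\gamma^{\ell_2/\eta}\ge\kappa^{37}$, there is a first $s$ within duration $\ell_2$ with $\|\Delta_s\|_F\ge r\sqrt j/2$. At this step we still have $\|\Delta_s\|_F\le r\sqrt j$. Using $D=\sqrt j\,QD$ and \eqref{eq:eig}, we get
\[
\|D\|_F\,\|Q(X_s''B_s''-X_s'B_s')\|_F\ge\frac{|\langle D,\mathsf C_s\Delta_s\rangle|}{\sqrt j}\ge\Big(\frac1{16}-Cr\Big)\frac{\|\Delta_s\|_F}{\sqrt j}\ge\frac r{64}.
\]
The left side is negligible, by the third term of $\dfc$. This contradiction completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:stall}}

Work on the event in question. Put $u_0=N^{-A_2}$, and let $k^*$ attain the maximum in $u(X_t)$. We choose durations $\ell_0\le\ell_1\le\ell$ and then $1/r$, in this order, each at most $N^C$.

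Let $t_0$ precede $t$ by duration $\ell_1$. Take the tangent solution with $\omega_t=J_{k^*}$ whose skew parts vanish at $t_0$. By \eqref{eq:max}, on $[t_0,t]$ we have $\|\xi_s\|,\|\omega_s\|\le1$, and the skew parts are $O(\ell_1)$. Hence
\begin{equation}\label{eq:size}
\|\Delta_{t_0}\|_F\le2N^2,\qquad\|\Delta_s\|_F\le CN^2\ell_1 .
\end{equation}

\paragraph{Step 1: An energy bound.} We claim that, with $C$ independent of the choice of $\ell_1$,
\begin{equation}\label{eq:energy}
\eta\sum_{t_0<s<t}\|\Xi_s\|_F^2\le N^C .
\end{equation}
With the notation of \eqref{eq:om}--\eqref{eq:xi} at step $s$, define operators on symmetric matrices by
\[
(\mathcal K_s\zeta)_k=\tfrac2{\pi_k}\sym(M_k^{-1}B_k\zeta_kB_k),\qquad\mathcal K_s'\zeta=2\sym(M'^{-1}E\zeta E).
\]
In eigenbases of $B$ and $E$, they multiply each entry by a number in $[N^{-C},N^C]$. Let $q_s(\omega)=\langle\omega,\mathcal K_s^{-1}\omega\rangle$ and $q_s'(\xi)=\langle\xi,\mathcal K_s'^{-1}\xi\rangle$. These forms are bounded by $N^C$ and are $N^C$-Lipschitz in $X_s$.

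In the same basis, $\omega\mapsto\sym(M^{-1}\omega M)-\omega$ multiplies each entry by a number of the form $\frac12(x+1/x)-1\ge0$. The same holds for $M'$. So convexity of the forms and \eqref{eq:om}--\eqref{eq:xi} give
\[
q_s(\omega_{s+1})-q_s(\omega_s)\ge-2\eta\langle X_s\omega_s,\Xi_s\rangle,\qquad q_s'(\xi_{s-1})-q_s'(\xi_s)\ge2\eta\langle\xi_sX_s,\Xi_s\rangle .
\]
The right sides add up to $2\eta\|\Xi_s\|_F^2$.

To bound the left sides independently of $m$, split $\R^{m_k}$ into the row space and the kernel of $X_{s,k}$. This splitting does not depend on $s$. By \eqref{eq:om}, the mixed block of $\omega_{s,k}$ obeys a closed invertible linear recursion, so it vanishes, as it does at $s=t$. The kernel block and its contribution to $q_s$ are constant, and cancel. What remains of $\omega_s$ has squared Frobenius norm at most $Kd\le N^2$, and $\|\xi_s\|_F^2\le d$. Summation by parts, over a stretch of length at most $r\le1$, proves \eqref{eq:energy}.

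\paragraph{Step 2: The solution is not stationary.} The function $f(X)=\tr(\Pi J_{k^*})$ is invariant under rotations. Thus the skew parts do not contribute to its derivative, and
\[
\dd f(X_s)[\Delta_s]=2\tr\big(X_s^TS_s^{-1}\Xi_s(I-\Pi_s)J_{k^*}\big).
\]
At $s=t$ this equals $-2u(X_t)^2$, so $\|\Delta_t\|_F\ge u_0^2/\sqrt d$. At every $s$ it is at most $2\sqrt d\,\|\Xi_s\|_F$ in absolute value. Take $\ell_0=N^Cu_0^{-4}$ and $\ell_1\ge2\ell_0$. By \eqref{eq:energy}, the derivative is at most $u_0^2$ in absolute value at some step $s_1$ within duration $\ell_0$ of $t$. Near $X_t$, $\dd f$ is bounded and Lipschitz with constant $N^C$. So, for $r\le u_0^2/(N^C\ell_1)$,
\begin{equation}\label{eq:move}
\|\Delta_t-\Delta_{s_1}\|_F\ge N^{-C}u_0^2 .
\end{equation}

\paragraph{Step 3: The solution is growing at step $t$.} Let $\mathsf B=aI-\eta\nabla^2R(X_t)$ and $\mathsf T=\mathsf B^{-1}(I-\eta\nabla^2R_c(X_t))$. The operator $\mathsf T$ is self-adjoint and positive for the norm $|\Delta|=\langle\Delta,\mathsf B\Delta\rangle^{1/2}$, which is within a factor $2$ of $\|\Delta\|_F$. The quadratic form $\psi(\Delta)=(|\mathsf T\Delta|^2-|\Delta|^2)/\eta$ has norm at most $C$. It satisfies
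\begin{equation}\label{eq:freq}
\psi(\mathsf T\Delta)-\psi(\Delta)=\frac{|(\mathsf T^2-I)\Delta|^2}\eta\ge\frac{|\mathsf T\Delta-\Delta|^2}\eta,\qquad\frac{\psi(\mathsf T\Delta)}{|\mathsf T\Delta|^2}\ge\frac{\psi(\Delta)}{|\Delta|^2},
\end{equation}
where the last inequality is Cauchy--Schwarz. For trajectories within $2r$ of $X_t$, equation \eqref{eq:diff} gives
\begin{equation}\label{eq:frozen}
\Delta_{s+1}=\mathsf T\Delta_s+O_F(\eta rN|\Delta_s|).
\end{equation}
By \eqref{eq:size}, up to errors $O(\eta rN^C\ell_1^2)$ we therefore have
\[
|\Delta_{s+1}|^2-|\Delta_s|^2=\eta\psi(\Delta_s),\qquad\psi(\Delta_{s+1})-\psi(\Delta_s)\ge|\Delta_{s+1}-\Delta_s|^2/\eta .
\]
Summing the first relation over $[t_0,s_1)$ gives a step $s_0<s_1$ with $\psi(\Delta_{s_0})\ge-CN^4/\ell_1-rN^C\ell_1^2$. Summing the second over $[s_0,t)$, and using \eqref{eq:move} with Cauchy--Schwarz, gives
\[
\psi(\Delta_t)\ge\frac{N^{-C}u_0^4}{\ell_0}-\frac{CN^4}{\ell_1}-rN^C\ell_1^3 .
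\]
Choose $\ell_1$ large and require $r$ to be small, so that the first term dominates. Then $V=\Delta_t/\|\Delta_t\|_F$ is available, and $\psi(V)\ge4\vartheta|V|^2$ for some $\vartheta\in[N^{-C},1]$ that does not depend on $\ell$ or $r$.

\paragraph{Step 4: It cuts the stalled set.} Put $\ell=\max\{\ell_1,N/\vartheta\}$. Let $\cA$ be the rotation-invariant set of states whose trajectory has length at most $r$ over duration $\ell$. Then $X_t\in\cA$.

Take $X',X''\in\cA$ as in the definition of cutting, with $\tau\ne0$. Their trajectories stay within $2r$ of $X_t$, so their difference obeys \eqref{eq:frozen}. Its quotient $\psi/|\cdot|^2$ starts above $3\vartheta$. By \eqref{eq:freq}, the quotient drops by at most $C\eta rN$ per step. If $r\le c\vartheta/(N\ell)$, it stays above $2\vartheta$ for duration $\ell$. The squared norm of the difference then grows by a factor at least $e^{\vartheta\ell}\ge e^N\ge\kappa^{200}$, while staying below $C$. Hence $|\tau|\le\kappa^{-20}$, and Proposition~\ref{prop:thin} applies.\qed

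\subsection{Proof of Proposition~\ref{prop:local}}

Let $G=X^TX$, and let $G^\circ=\Blk(G_k)$ be its block diagonal part. Form $\hat G$ by replacing each eigenvalue of $G_k$ by $s_k$ if it exceeds $2$, and by $0$ otherwise. Let $\hat\Pi$ project onto the range of $\hat G$. If $\operatorname{rank}\hat G=d$, then
\begin{equation}\label{eq:round}
\dist(X,\cM)^2\le\|G-\hat G\|_F^2+\tr\big(G^\circ(I-\hat\Pi)\big).
\end{equation}
Indeed, the last term is $\|X(I-\hat\Pi)\|_F^2$. Write $X\hat\Pi=O(\hat\Pi G\hat\Pi)^{1/2}$, with $O$ isometric on the range of $\hat\Pi$. Then $O\hat G^{1/2}\in\cM$, and this point is within $\|G-\hat G\|_F$ of $X\hat\Pi$ because $\hat G\succeq4\hat\Pi$.

(i) We have
\[
2F(X)=\sum_k\tr\phi_k(G_k)-\big[\log\det(I+G^\circ)-\log\det(I+G)\big].
\]
Let $X$ be sufficiently close to some $X^*\in\cM$. By strong concavity of $\log\det$, the bracket is at least $N^{-C}\|G-G^\circ\|_F^2$, since its first-order term at $G^\circ$ vanishes. By \eqref{eq:phi}, $\phi_k'(0)=-\mu$ and $\phi_k''(s_k)\le-c\mu^2$. Together with \eqref{eq:round}, this gives
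\[
F(X^*)-F(X)\ge N^{-C}\dist(X,\cM)^2 .
\]

The set $\cM$ is a finite union of rotation orbits at mutual distance at least $2$. We have shown that $\nabla F=0$ on each orbit, and that $\nabla^2F\preceq-N^{-C}I$ on its normal spaces. The Hessian is $C\sqrt N$-Lipschitz. Expanding at the nearest point $X^*\in\cM$, we find that, whenever $\varrho=\dist(X,\cM)\le N^{-C}$,
\[
N^{-C}\varrho^2\le F(X^*)-F(X)\le C\varrho^2,\qquad N^{-C}\varrho\le\|\nabla F(X)\|_F\le C\varrho .
\]
By Lemma~\ref{lem:step}(i), each step in this neighborhood has length at most $C\eta\varrho$ and multiplies the gap $F(X^*)-F(X)$ by at most $1-\eta N^{-C}$. For $A_1$ large, the iterates therefore never leave the neighborhood. Summing the step lengths gives the claimed rate. The same argument applies to gradient ascent and to the flow.

(ii) Put $\varepsilon=N^{-A_2}$. We have $\nabla F=X[(I+G)^{-1}-B-\mu I]$. Multiplying by $X^TS^{-1}$ gives
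\[
(I+G)^{-1}=\Pi(B+\mu I)+I-\Pi+O_F(\varepsilon).
\]
Each $J_k$ commutes with $B$, and $\|J_k\Pi-\Pi J_k\|_F\le\sqrt2\varepsilon$. So each $J_k$ commutes with $(I+G)^{-1}$ up to $O_F(\varepsilon)$, and $\|G-G^\circ\|_F\le N^C\varepsilon$.

Consequently, exactly $d$ eigenvalues of $G^\circ$ exceed $2$. The others are at most $N^C\varepsilon$, and at most $Kd$ of them are nonzero. Replacing $G$ by $G^\circ$ in $X^T\nabla F$ gives $\|G_k\phi_k'(G_k)\|_F\le N^C\varepsilon$. Since $\phi_k''\le-N^{-C}$ on $[2,N^2]$, each large eigenvalue of $G_k$ is within $N^C\varepsilon$ of $s_k$. By \eqref{eq:round}, $\dist(X,\cM)^2\le N^C\varepsilon$. Choosing $A_2$ large finishes the proof.\qed

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $A_1,A_2$ from Proposition~\ref{prop:local}, and $\ell,r$ from Proposition~\ref{prop:stall}. Decreasing $r$ only shrinks the event there, so we may assume that $r\le cN^{-A_2}$.

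Divide the trajectory into consecutive windows of duration $2\ell$. By \eqref{eq:ascent} and Cauchy--Schwarz, a window of length greater than $r$ increases $F$ by at least $r^2/(4\ell)$. On $\|X\|\le N$ we have $|F|\le N^C$. So, for admissible $X_0$, a window of length at most $r$ ends within duration $N^C\le\sqrt\kappa$.

Exclude the event of Proposition~\ref{prop:collapse}, and the events of Proposition~\ref{prop:stall} for all windows ending within duration $\sqrt\kappa$. Their total probability is at most $2\kappa^{-1/2}\le\delta$. At the center $t$ of the short window we then have $S_t\succeq3I$ and $u(X_t)<N^{-A_2}$. Some step of the window has length at most $\eta r$. By Lemma~\ref{lem:step}(i) and the Lipschitz continuity of $\nabla F$, we get $\|\nabla F(X_t)\|_F\le Cr\le N^{-A_2}$.

Proposition~\ref{prop:local} now gives (ii), for $A$ large. It also gives (i) after step $t$, since the singular values on $\cM$ exceed $2$. Before step $t$, statement (i) follows from Proposition~\ref{prop:collapse}.

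For (iii), all $\phi_k$ equal one function $\phi$, with zero $s_*$ of $\phi'$ in $[1,\infty)$. Fischer's inequality gives $\log\det(I+KS)\le\sum_k\log\det(I+KX_kX_k^T)$, and hence $2F(X)\le\tr\phi(S)$. By \eqref{eq:phi}, the only local maxima of $\phi$ on $[0,\infty)$ are $0$ and $s_*$. Moreover, $\phi(s_*)\ge\phi(4)\ge\log(5/3)-4\mu>0=\phi(0)$. Thus $2F(X)\le\min\{m,d\}\,\phi(s_*)$ for all $X$, with equality on $\cM$.\qed

\subsection{Proof of Corollary~\ref{cor:flow}}

Take step sizes $\eta_i\downarrow0$, with exceptional events $\mathcal E_i$ from Theorem~\ref{thm:main}. By Fatou's lemma, $\mathbb P(\liminf_i\mathcal E_i)\le\delta$. Outside this event, the theorem applies for infinitely many $i$.

Since $\nabla R$ and $\nabla R_c$ are globally Lipschitz, both \eqref{eq:alg} and gradient ascent converge to the flow on bounded time intervals as the step size tends to zero. At time $N^{A+1}$, the flow is therefore within $e^{-N}\le N^{-A_1}/2$ of $\cM$. At the same time, gradient ascent with a small enough step size is within $N^{-A_1}$ of $\cM$. Proposition~\ref{prop:local}(i) gives both claims.\qed

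\subsection{Proof of Theorem~\ref{thm:collapse}}

Let $[x_te^{-w_t},x_t]$ be the smallest interval containing the $d$ singular values of every $X_{t,k}/\sqrt{\pi_k}$. The singular values of a $d\times m_k$ standard Gaussian matrix lie within $\sqrt d+y$ of $\sqrt{m_k}$ with probability at least $1-2e^{-y^2/2}$ \cite{ds01}. Hence $w_0\le Ce^{-A'/(2\mu)}$ with probability at least $1-\delta$.

Put $e_t=1/(1+x_t^2)$ and $b_t=w_t\min\{x_t^2,x_t^{-2}\}$. If $w_t\le1$, then $E_t$ and all $C_{t,k}$ equal $e_tI+O(b_t)$. One step changes $\log x_t$ and $w_t$ by $O(\eta)$. So, for $w_t\le1/2$, equation \eqref{eq:alg} gives
\[
X_{t+1,k}=\frac{1-\eta e_t}{a-\eta e_{t+1}}\big(I+O(\eta(b_t+b_{t+1}))\big)X_{t,k},
\]
where the scalar factor is the same for all classes. It follows that $w_{t+1}\le w_t+C\eta(b_t+b_{t+1})$. For small $\eta$, this implies $w_{t+1}\le2w_t$ and $b_{t+1}\le Cb_t$. With $y_t=x_t(1-\eta e_t)\in[x_t/2,x_t]$, we obtain
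\[
w_{t+1}\le w_t\big(1+C\eta\min\{y_t^2,y_t^{-2}\}\big),\qquad y_{t+1}\le\frac{1+C\eta w_t}{1+\eta\mu}\,y_t .
\]

As long as $w_t\le c\mu$, the second inequality gives $y_{t+1}\le e^{-\eta\mu/2}y_t$. Then $\eta\sum_t\min\{y_t^2,y_t^{-2}\}\le C/\mu$, whatever the value of $y_0$. The first inequality now gives $w_t\le w_0e^{C/\mu}$, which is below $c\mu$ when $A'$ is large. By induction these bounds hold for all $t$, and $X_t\to0$.

For gradient ascent, $X_{t+1,k}=((1-\eta\mu)I+O(\eta b_t))X_{t,k}$, and the same argument applies with $y_t=x_t$. The resulting bound $x_t\le e^{-\eta\mu t/2}x_0$ is uniform in $\eta$, so it passes to the flow.\qed

\end{document}
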